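# Ordering and Bounding the Age of Information When the Coexisting Streams Are Not Poisson

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Age of Information (AoI) of a tagged stream that shares a first-come first-served server with finitely many background streams. All streams are independent stationary renewal processes with generally distributed service times. It is customary to replace the background by a Poisson stream, and we ask in which direction, and by how much, this replacement errs.

First, we prove that making the inter-generation times of a background stream larger in the convex order makes the AoI, the peak AoI and the delay of the tagged stream larger in the increasing convex order. Poisson traffic is thus, in this order, the worst background among those made up of streams that are new better than used in expectation (NBUE). Second, when all streams are NBUE, we give an explicit stochastic upper bound on the AoI. For service times of finite variance we bound its error, with an asymptotically exact constant. Third, under the same assumptions we derive a two-moment formula for the mean AoI that covers heavy loads. It shows that if $n$ periodic sensors with packets of one fixed size all use the rate recommended by the Poisson model, that model overestimates their mean AoI by a factor tending to two as $n\to\infty$.

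## I. Introduction

We consider a sensor that reports to a monitor through a first-come first-served (FCFS) server, which it shares with other data streams. The *Age of Information* (AoI) is the time elapsed since the generation of the freshest packet that the monitor has received. Inoue and Mandjes [1] analyzed it in the GI+M/GI+GI/1 model, where the tagged stream is a renewal process and the background is Poisson. They obtained its transform, stochastic bounds, an algorithm for its mean, and a closed-form proxy for the best generation rate.

The Poisson background is a stand-in. The actual background typically consists of other sensors, which are as regular as the tagged one, and it becomes Poisson only in the limit of infinitely many sparse streams. Backgrounds consisting of a few periodic streams are left as an open direction in [1]. Rather than solving such models one at a time, we ask the following question: *is the Poisson model on the safe side, and by how much?*

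The answer is not evident. A periodic background stream can collide with a periodic tagged stream again and again. Nor can one appeal to a general principle that variability hurts, since a stream can lower its own mean AoI by becoming more variable (Remark 7).

Our contributions concern any finite number of independent renewal streams.

- **Direction of the error.** If the inter-generation times of a background stream increase in the convex order, then so does the expectation of every non-decreasing convex function of the tagged AoI, peak AoI or delay (Theorem 2). For the delay, no weaker order suffices in general. The exact results of [1] therefore give upper bounds on such expectations for all NBUE backgrounds, including periodic ones.

- **Size of the error.** When all streams are NBUE, we bound the whole AoI distribution in closed form (Theorem 8). For service times of finite variance, we bound the error of this expression, and with it that of the Poisson model (Theorem 9). The governing parameter is $\sum_j\rho_j^2/(1-\rho)^2$, where $\rho_j$ is the load of stream $j$ and $\rho$ is the total load.

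- **A replacement in heavy traffic.** Under the same assumptions we give a two-moment formula whose error grows only logarithmically in $1/(1-\rho)$ (Theorem 13). It shows that the Poisson model can be off by a constant factor even when every stream carries a vanishing share of the load.

Section II reviews earlier work and Section III sets up the model. Sections IV, V and VI contain the three contributions. Section VII applies them to identical sensors, and Section VIII concludes.

## II. Literature overview

The AoI in multi-source FCFS queues was analyzed for Poisson sources in [2], [3]. The model of [1] allows one renewal source, and relies on Ott's results [4] for the M/G/1 queue with additional input. The recent work [5] on learning the generation rate also takes the background to be Poisson. For a single source, the effect of its own variability is studied in [6], [7], where periodic generation is shown to minimize the mean AoI under exponential service.

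For the GI/GI/1 queue, two comparisons are classical [8]. The convex order of interarrival times implies the increasing convex order of waiting times, and NBUE arrivals give a workload that is stochastically smaller than in the M/GI/1 queue. Related inequalities between time and customer averages appear in [9]. The argument for the second comparison carries over to several streams (Lemma 10), and we do not claim it as new. The first rests on Lindley's recursion, which is not available for a superposition.

Our substitute borrows an idea from the theory of multimodularity [10], [11]: an exchange inequality for shifted arrivals becomes convexity after averaging over time. There it serves to show that the most regular input is optimal. We have not found a comparison of two arbitrary renewal streams through their effect on another stream.

The M/D/1 queue has long been used as a conservative proxy for superposed periodic flows [12]. Albin [13] observed by simulation that the Poisson approximation of a superposition of $n$ streams deteriorates with the load. Newell [14] identified the condition $n(1-\rho)^2\gg1$, and Whitt [15] studied the heavy-traffic limit. Error bounds for the approximation of the arrival process, and applications to queues, are given in [16], [17]. Theorem 9 turns Newell's condition into an explicit inequality for finitely many heterogeneous NBUE streams. In Section VI we correct the workload by residual interarrival times, a known device; see e.g. [18].

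## III. Model, notation, and preliminaries

For a non-negative random variable $Y$, we write $f_Y^*(s)=\mathbb E[e^{-sY}]$. Its residual version $\widetilde Y$ has density $\mathbb P(Y>y)/\mathbb E[Y]$. Generic random variables that appear in a sum are independent.

### A. Queueing Model

There are streams $j=0,1,\ldots,N$, with $N\ge1$, and stream $0$ is tagged. Stream $j$ is a stationary renewal process on $\mathbb R$ with generic inter-generation time $G_j>0$ and rate $\lambda_j=1/\mathbb E[G_j]>0$. In particular, a periodic stream has a uniformly distributed phase. The service times of stream $j$ are i.i.d. copies of $H_j$, with mean $h_j\in(0,\infty)$. All arrival processes and service times are independent. The server works at unit rate in FCFS order, and

$$\rho_j:=\lambda_jh_j,\qquad \rho:=\sum_{j=0}^N\rho_j<1 .$$

Let $X[s,t)$ be the work arriving in $[s,t)$. The stationary workload just before time $t$ is

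$$V(t)=\sup_{\tau\ge0}\{X[t-\tau,t)-\tau\}.\tag{1}$$

We write $V=V(0)$, and use $X_{-j}$ and $V_{-j}$ for the input and the workload with stream $j$ removed.

Under the Palm probability $\mathbb P_j$, stream $j$ has a packet at time $0$ and i.i.d. gaps, while the other streams remain stationary and independent of it [19]. The waiting time $W_j$ of stream $j$ is $V(0)$ under $\mathbb P_j$.

### B. Age of Information

Let $\cdots<\alpha_0<0\le\alpha_1<\cdots$ be the generation times of the tagged stream. The delay $D_n$ of its $n$th packet is $V(\alpha_n)$ plus the packet's service time, and the AoI is

$$A(t)=t-\max\{\alpha_n:\ \alpha_n+D_n\le t\}.$$

We write $A$ for the stationary AoI. For a typical packet, $D$ denotes the delay and $A_{\rm peak}$ the peak AoI $D_n+\alpha_n-\alpha_{n-1}$. If several streams are periodic, these distributions include the averaging over their phases.

We write $A^{\rm P}$ for the AoI when each background stream is replaced by a Poisson stream with the same rate and service time distribution. This is the model of [1].

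The following representation is known; see e.g. [20].

**Lemma 1.** $A$ has the same distribution as $\alpha_1+D_1$.

*Proof.* We have $A(x)\le x$ if and only if a packet generated at or after time $0$ has been received by time $x$. Under FCFS this means $\alpha_1+D_1\le x$. By stationarity, $A(x)$ is distributed as $A$. ∎

### C. Stochastic Orders

We use the following orders [8]:

- $Y\le_{\rm st}Y'$ if $\mathbb P(Y>x)\le\mathbb P(Y'>x)$ for all $x$.
- $Y\le_{\rm icx}Y'$ if $\mathbb E[(Y-x)^+]\le\mathbb E[(Y'-x)^+]$ for all $x$. This orders the expectations of all non-decreasing convex functions.
- $Y\le_{\rm cx}Y'$ if $Y\le_{\rm icx}Y'$ and the means are finite and equal. This orders the expectations of all convex functions.

We call $G$ NBUE if $\mathbb E[G-y\mid G>y]\le\mathbb E[G]$ for all $y\ge0$, or equivalently $\widetilde G\le_{\rm st}G$. It is *harmonic* NBUE (HNBUE) if it is smaller in the convex order than the exponential variable with the same mean, or equivalently $\mathbb P(\widetilde G>y)\le e^{-y/\mathbb E[G]}$ for all $y\ge 0$. NBUE implies HNBUE. Constant, uniform and Erlang variables are NBUE.

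### D. Rate Conservation

Let $\xi(t)$ be jointly stationary with the input and absolutely continuous between arrivals. Denote its derivative at time $0$ by $\xi'$ and its jump at time $0$ by $\Delta\xi$. The rate conservation law [19] states that

$$\mathbb E[\xi']+\sum_j\lambda_j\mathbb E_j[\Delta\xi]=0\tag{2}$$

whenever these expectations converge absolutely. The process itself need not be integrable, because an integrable difference of two identically distributed variables has mean zero.

The choice $\xi(t)=(V(t)-x)^+$ gives

$$\mathbb P(V>x)=\sum_j\rho_j\,\mathbb P(W_j+\widetilde H_j>x),\qquad x\ge0.\tag{3}$$

In particular, $\mathbb P(V=0)=1-\rho$. With $r_j:=\mathbb E[\widetilde H_j]=\mathbb E[H_j^2]/(2h_j)$, integration over $x$ gives

$$\mathbb E[V]=\sum_j\rho_j\,(\mathbb E[W_j]+r_j).\tag{4}$$

## IV. Convex Ordering of the AoI

In this section we determine the direction of the error. We compare the system with a primed one that differs only in that $G_j$ is replaced by $G_j'$. The results come first, followed by the proof and a discussion of its limits.

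**Theorem 2.**

(i) If $G_j\le_{\rm cx}G_j'$, then $V\le_{\rm icx}V'$. If moreover $j\ne0$, then

$$A\le_{\rm icx}A',\qquad A_{\rm peak}\le_{\rm icx}A_{\rm peak}',\qquad D\le_{\rm icx}D'.$$

(ii) Conversely, let $N=j=1$ and $\mathbb E[G_1]=\mathbb E[G_1']$. If $D\le_{\rm icx}D'$ for every choice of $G_0,H_0,H_1$ with $\rho<1$, then $G_1\le_{\rm cx}G_1'$.

We can apply part (i) to one background stream at a time. Let $A^{\rm D}$ be the AoI when each background stream is made periodic, with its rate unchanged.

**Corollary 3.** We always have $A^{\rm D}\le_{\rm icx}A$. If $G_1,\ldots,G_N$ are HNBUE, then

$$A\le_{\rm icx}A^{\rm P}.$$

If instead each of them is larger in the convex order than the exponential variable with the same mean, then $A^{\rm P}\le_{\rm icx}A$.

No condition is placed on the tagged stream, the service time distributions or the number of streams. The last case covers hyperexponential streams, for which the Poisson model is therefore optimistic.

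Part (i) is not a pathwise statement. The workload found by a tagged packet is neither monotone nor convex in the arrival time of a background packet. It grows as that packet approaches the tagged one, and drops once the two change order. Convexity appears only after a whole train of background packets is moved across all possible positions.

### A. Convexity for a Finite Train

Fix $T>0$, $x\in\mathbb R$ and a bounded function $Y:[0,T]\to\mathbb R$. This function will be the net input of the other streams, read backwards from the observation time.

A *configuration* $\mathcal C=\{(t_k,\ell_k)\}$ is a locally finite collection of packets with ages $t_k\in\mathbb R$ and sizes $\ell_k\ge0$. Packets with $t_k\le0$ have not yet arrived. We write $\mathcal C+u$ for the configuration with all ages increased by $u$, and define

$$\omega(\mathcal C)=\sup_{0\le\tau\le T}\Big\{Y(\tau)+\sum_k\ell_k\mathbf 1\{0<t_k\le\tau\}\Big\},\qquad c(\mathcal C)=(\omega(\mathcal C)-x)^+-(\omega(\emptyset)-x)^+ .$$

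The cost $c(\mathcal C)$ depends only on the packets with ages in $(0,T]$, and lies between $0$ and their total size.

Given sizes $\ell_1,\ldots,\ell_n$ and gaps $g_1,\ldots,g_{n-1}\ge0$, let $\mathcal C_n$ be the train with $t_1=0$ and $t_{k+1}=t_k+g_k$. Its integrated cost is

$$\Gamma_n(g_1,\ldots,g_{n-1})=\int_{-\infty}^\infty c(\mathcal C_n+u)\,\mathrm du ,$$

which satisfies $0\le\Gamma_n\le T\sum_k\ell_k$.

**Lemma 4.** $\Gamma_n$ is convex in each $g_m\in(0,\infty)$.

*Proof.* Fix the other gaps, and compute the $t_k$ with $g_m=0$, so that $t_{m+1}=t_m$. Call packet $k$ *young* if $k\le m$ and *old* otherwise. For $a\le b$, let $c(a,b)$ be the cost when the young packets have ages $t_k+a$ and the old ones have ages $t_k+b$. As a function of $g_m=g$,

$$\Gamma_n(g)=\int c(u,u+g)\,\mathrm du .$$

We claim that

$$c(a,b)-c(a,b')\le c(a',b)-c(a',b'),\qquad a\le a'\le b\le b'.\tag{5}$$

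If $t_m+a'\le0$, no young packet has arrived in any of the four configurations, and (5) is an equality.

Otherwise $t_m+b>0$, so that all old packets have arrived in all four configurations. For $y\in\{a,a'\}$ and $z\in\{b,b'\}$ put

$$\begin{aligned}
S(y)&=\sum_{k\le m}\ell_k\mathbf 1\{t_k+y>0\},\\
P(y)&=\sup_{0\le\tau\le T}\Big\{Y(\tau)-\sum_{k\le m}\ell_k\mathbf 1\{t_k+y>\tau\}\Big\},\\
Q(z)&=\sup_{t_m+z\le\tau\le T}\Big\{Y(\tau)+\sum_{k>m}\ell_k\mathbf 1\{t_k+z\le\tau\}\Big\},
\end{aligned}$$

with $\sup\emptyset=-\infty$. Then $S$ is non-decreasing, while $P$ and $Q$ are non-increasing.

A window $(0,\tau]$ with $\tau<t_m+z$ contains no old packet. A window with $\tau\ge t_m+z$ contains every young packet that has arrived, and for such $\tau$ the term in $P(y)$ equals $Y(\tau)\le Q(z)$. Hence $\omega=S(y)+\max\{P(y),Q(z)\}$, and

$$(\omega-x)^+=S(y)-x+\max\{M(y),Q(z)\},\qquad M(y):=\max\{P(y),\,x-S(y)\}.$$

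It follows that

$$c(y,b)-c(y,b')=\max\{M(y),Q(b)\}-\max\{M(y),Q(b')\}.$$

Since $Q(b)\ge Q(b')$, the right-hand side is non-increasing in $M(y)$. Since $M$ is non-increasing, (5) follows.

Now take $a=u$, $a'=u+\delta$, $b=u+\delta+g$ and $b'=u+2\delta+g$, with $\delta>0$. Integrating (5) over $u$ yields

$$2\Gamma_n(g+\delta)\le\Gamma_n(g)+\Gamma_n(g+2\delta).$$

A bounded midpoint convex function on an open interval is convex. ∎

### B. Passage to a Stationary Stream

**Lemma 5.** Let the ages in $\mathcal C$ form a stationary renewal process with gaps distributed as $G_j$, and let the sizes be i.i.d. copies of $H_j$, independent of the ages. Evaluate $\Gamma_n$ at independent gaps and sizes with these distributions. Then

$$\mathbb E[c(\mathcal C)]=\lim_{n\to\infty}\frac{\lambda_j}{n}\,\mathbb E[\Gamma_n].$$

*Proof.* Extend $\mathcal C_n$ to a two-sided sequence $\mathcal C^0=\{(t_k,\ell_k)\}_{k\in\mathbb Z}$ with i.i.d. gaps and sizes. The Palm inversion formula gives

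$$\mathbb E\int_{t_1}^{t_n}c(\mathcal C^0-v)\,\mathrm dv=\frac{n-1}{\lambda_j}\,\mathbb E[c(\mathcal C)].$$

The functions $c(\mathcal C^0-v)\mathbf 1\{t_1\le v<t_n\}$ and $c(\mathcal C_n-v)$ agree unless $v$ lies in $[t_1-T,t_1)$ or in $[t_n-T,t_n)$. On these intervals, both are at most the total size of the packets within distance $T$ of $t_1$ or $t_n$, respectively. That total has a finite mean which does not depend on $n$. The displayed quantity therefore differs from $\mathbb E[\Gamma_n]$ by a bounded amount. ∎

*Proof of Theorem 2.* Condition on the sizes, and replace the gaps one at a time by independent copies of $G_j'$. By Lemma 4, no replacement decreases $\mathbb E[\Gamma_n]$. The two streams have the same rate, so Lemma 5 gives

$$\mathbb E[(\omega(\mathcal C)-x)^+]\le\mathbb E[(\omega(\mathcal C')-x)^+].\tag{6}$$

Next, condition on all streams other than $j$, and let $t$ and $y$ be real numbers determined by them. Read backwards from time $t$, stream $j$ is a stationary renewal process with gaps distributed as $G_j$. Take $Y(\tau)=X_{-j}[t-\tau,t)-\tau$. By (1), $\omega(\mathcal C)$ increases to $V(t)$ as $T\to\infty$. Since $x$ in (6) is arbitrary, monotone convergence and removal of the conditioning yield

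$$y+V(t)\le_{\rm icx}y+V'(t).$$

The choice $t=y=0$ proves the claim for the workload. For $j\ne0$, take $t=\alpha_1$ and let $y$ be $\alpha_1$ plus the service time of that packet. By Lemma 1, this proves the claim for $A$.

Under $\mathbb P_0$, stream $j$ is still stationary and independent of the rest. Take $t=0$ and let $y$ be the tagged service time to obtain the claim for $D$. Adding the preceding tagged gap to $y$ gives the claim for $A_{\rm peak}$.

Part (ii) is proved in the Appendix. ∎

**Remark 6.** The proof of part (i) does not use that the streams other than $j$ are renewal or mutually independent. They may be any jointly stationary input that is independent of stream $j$ and keeps the queue stable.

**Remark 7.** Two natural strengthenings are false. Consider a stream with unit service times, where $G=1/2$ with probability $p$ and $G=3$ otherwise. Obtain $G'\ge_{\rm cx}G$ by replacing the value $1/2$ by $1/4$ or $3/4$ with equal probabilities. Let $\lambda$ be the common rate, and first let the stream have the server to itself. As $p\downarrow0$, the only waiting that matters to first order is a wait of $1-u$ after an isolated short gap $u$.

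(a) *The ordering fails for the stream's own AoI.* By Lemma 1, $\mathbb E[A]=1+\lambda\,\mathbb E[G^2/2+GW]$, where $W$ is the wait following the gap $G$. A short gap contributes $u^2/2+u(1-u)$, which is strictly concave in $u$. Hence $\mathbb E[A]-\mathbb E[A']=\lambda p/32+O(p^2)$, which is positive for small $p$.

(b) *The order $\le_{\rm icx}$ cannot be replaced by $\le_{\rm st}$.* By (3), $\mathbb P(V>\tfrac12)=\lambda(\tfrac12+\mathbb E[\min\{W,\tfrac12\}])$. Hence $\mathbb P(V>\tfrac12)-\mathbb P(V'>\tfrac12)=\lambda p/8+O(p^2)$. Now use this stream as the background of a tagged stream with period $\delta$ and service time $\delta^2$. As $\delta\downarrow0$, the tagged AoI converges in distribution to the workload just considered. For small $p$ and $\delta$ we thus have $\mathbb P(A>\tfrac12)>\mathbb P(A'>\tfrac12)$.

## V. Closed-Form Bounds and Their Accuracy

We now turn to the size of the error. The two main results are stated first and proved in Sections V-A and V-B.

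Let $V^+$ be the stationary workload when *all* streams are replaced by Poisson streams, and define $A^+:=V^++H_0+\widetilde G_0$. By the Pollaczek–Khinchine formula,

$$f_{A^+}^*(s)=\frac{(1-\rho)s}{s-\sum_j\lambda_j(1-f_{H_j}^*(s))}\cdot f_{H_0}^*(s)\cdot\frac{1-f_{G_0}^*(s)}{s\,\mathbb E[G_0]},$$

$$\mathbb E[A^+]=w+h_0+\frac{\mathbb E[G_0^2]}{2\mathbb E[G_0]},\qquad w:=\mathbb E[V^+]=\frac{\sum_j\rho_jr_j}{1-\rho}.\tag{7}$$

**Theorem 8.** If $G_0,\ldots,G_N$ are NBUE, then $A\le_{\rm st}A^+$.

The mean (7) is the closed-form upper bound of [1]. That bound therefore holds without the Poisson assumption. It also extends from the mean to all non-decreasing penalties, including deadline violation probabilities.

To measure its accuracy, put

$$\varepsilon:=\mathbb E[A^+]-\mathbb E[A],\qquad \nu_j:=\frac{\rho_j}{1-\rho},\qquad \eta:=\sum_{j=0}^N\nu_j^2,\qquad \eta_{\rm bg}:=\sum_{j=1}^N\nu_j^2,\qquad r:=\max_jr_j .$$

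By Theorem 8, $\varepsilon$ is also the $L^1$ distance between the distribution functions of $A$ and $A^+$.

**Theorem 9.** Let all $G_j$ be NBUE and all $\mathbb E[H_j^2]$ be finite. Then $0\le\mathbb E[A^{\rm P}]-\mathbb E[A]\le\varepsilon$, and

$$\varepsilon\le\frac{(\eta+\nu_0)(w+r)}{(1-\sqrt\eta)^2}\qquad\text{if }\eta<1,\tag{8}$$

$$\varepsilon\le\frac{\eta_{\rm bg}(w+r)}{(1-\sqrt{\eta_{\rm bg}})^2}+\frac{(1+\nu_0)h_0}{1-\sqrt{\eta_{\rm bg}}}\qquad\text{if }\eta_{\rm bg}<1.\tag{9}$$

Bound (8) suits a tagged stream that is one among many. We show in Section VII that it is asymptotically attained.

Bound (9) suits a tagged stream that takes a sizeable part of the spare capacity. This happens at the rate recommended in [1], for which $\nu_0\le\sqrt2$ when all streams have the same service time distribution. The second term of (9) does not vanish with $\eta_{\rm bg}$, but for small $\eta_{\rm bg}$ it then amounts to only a few service times.

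### A. The Distributional Bound

Let $G^{(k)}$ and $H^{(k)}$ be copies of $G_j$ and $H_j$, independent of each other and of $X_{-j}$. For $u\ge0$ define

$$Z_j(u)=\sup_{\tau\ge0}\Big\{X_{-j}[-\tau,0)+\sum_{k\ge1}H^{(k)}\mathbf 1\{u+G^{(1)}+\cdots+G^{(k-1)}\le\tau\}-\tau\Big\}.$$

This is the workload at an instant when the latest packet of stream $j$ has age $u$. On every sample path it is non-increasing in $u$ and at least $V_{-j}$. This property takes the place of the monotonicity result of [4] that is used in [1].

Let $(B,R)$ be distributed as $(-\alpha_0,\alpha_1)$. Both marginals are those of $\widetilde G_0$, and

$$\mathbb P(R\in\mathrm dy,\ B+R\in\mathrm dg)=\lambda_0\,\mathrm dy\,\mathbb P(G_0\in\mathrm dg),\qquad 0<y<g.\tag{10}$$

With arguments independent of $Z_j$, the stationarity of the other streams and Lemma 1 give the equalities in distribution

$$V=_{\rm st}Z_j(\widetilde G_j),\quad W_j=_{\rm st}Z_j(G_j),\quad W_j+H_j=_{\rm st}Z_j(0),\quad A=_{\rm st}R+Z_0(B+R)+H_0.\tag{11}$$

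**Lemma 10.** If all $G_j$ are NBUE, then $W_j\le_{\rm st}V\le_{\rm st}V^+$ for every $j$.

*Proof.* The first inequality follows from (11), since $\widetilde G_j\le_{\rm st}G_j$ and $Z_j$ is non-increasing.

Let $\widetilde H$ be the mixture of the $\widetilde H_j$ with weights $\rho_j/\rho$, and let $I$ be an independent Bernoulli variable with mean $\rho$. By (3) and the first inequality, $V\le_{\rm st}I\cdot(V+\widetilde H)$. After $n$ iterations of this inequality, the term $V$ on the right survives with probability $\rho^n$. Letting $n\to\infty$ bounds $V$ by a geometric sum of copies of $\widetilde H$, which is the Pollaczek–Khinchine representation of $V^+$. ∎

*Proof of Theorem 8.* By (10), conditionally on $R=y$, the variable $B+R$ is distributed as $G_0$ given $G_0>y$. It is therefore stochastically at least $G_0$. Hence, conditionally on $R$,

$$Z_0(B+R)\le_{\rm st}W_0\le_{\rm st}V^+ .$$

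The claim follows from (11). ∎

### B. The Error Bound

The assumptions of Theorem 9 are in force in this subsection, so $\mathbb E[V]\le w<\infty$. Define the workload error and the marginal contribution of stream $j$ as

$$\mathcal E:=w-\mathbb E[V],\qquad d_j:=\mathbb E[V]-\mathbb E[V_{-j}].$$

We bound $\mathcal E$ in terms of the $d_j$, and then each $d_j$ in terms of $\mathcal E$.

**Lemma 11.** We have

$$\mathcal E\le\sum_j\nu_j\min\{d_j,h_j\},\qquad \mathcal E\le\varepsilon\le\mathcal E+\min\{d_0,h_0\}.\tag{12}$$

*Proof.* Subtracting (4) from the identity $w=\sum_j\rho_j(w+r_j)$ gives

$$\mathcal E=\sum_j\nu_j(\mathbb E[V]-\mathbb E[W_j]).$$

Let $z_j(u)=\mathbb E[Z_j(u)]$. By (11), $\mathbb E[W_j]\ge\mathbb E[V_{-j}]$ and $\mathbb E[V]\le z_j(0)=\mathbb E[W_j]+h_j$. This proves the first claim.

Again by (11),

$$\varepsilon-\mathcal E=\mathbb E[z_0(B)-z_0(B+R)],$$

which lies in $[0,d_0]$. It remains to bound it by $h_0$.

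Suppose that, under $\mathbb P_0$, the tagged stream falls silent after its packet at time $0$. The workload at time $u>0$ is then distributed as $Z_0(u)$, and the balance of work gives

$$z_0(u)=z_0(0)+(\rho-\rho_0)u-\int_0^u\mathbb P(Z_0(t)>0)\,\mathrm dt .$$

The integrand is non-increasing, so $z_0$ is convex. Using also that $z_0$ is non-increasing and $R\le_{\rm st}G_0$, we obtain

$$\mathbb E[z_0(B)-z_0(B+R)]\le z_0(0)-\mathbb E[z_0(R)]\le z_0(0)-\mathbb E[z_0(G_0)]=h_0.\qquad∎$$

**Lemma 12.** For every $j$ and every $\theta\in(0,1)$,

$$d_j\le\nu_j\Big(\frac{w+r}{1-\theta}+\frac{\mathcal E}{\theta}\Big).$$

*Proof.* For $0\le y<1+1/\nu_j$, let $\varphi(y)$ be the mean workload when stream $j$ is replaced by a Poisson stream of rate $y\lambda_j$. This function is non-decreasing, and it is finite by Lemma 10.

We first show that it is convex. For any function $Y$ and non-decreasing functions $U_1,U_2$ on $[0,\infty)$,

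$$\sup(Y+U_1)+\sup(Y+U_2)\le\sup(Y+U_1+U_2)+\sup Y.$$

Indeed, given one argument for each term on the left, use the larger in the first term on the right and the smaller in the second. Taking $U_1,U_2$ to be independent compound Poisson inputs of rate $\delta\lambda_j$ gives $2\varphi(y+\delta)\le\varphi(y+2\delta)+\varphi(y)$. Together with monotonicity, this implies convexity.

We have $\varphi(0)=\mathbb E[V_{-j}]$, and Theorem 2 gives $\varphi(1)\ge\mathbb E[V]$. Put $y=\theta/\nu_j$. At rate $(1+y)\lambda_j$ the total load is $\rho+\theta(1-\rho)$, so Lemma 10 gives

$$\varphi(1+y)\le\frac{(1-\rho)w+y\rho_jr_j}{(1-\rho)(1-\theta)}=w+\frac{\theta(w+r_j)}{1-\theta}.$$

Combining these facts,

$$d_j\le\varphi(1)-\varphi(0)\le\frac{\varphi(1+y)-\varphi(1)}{y}\le\frac{\nu_j}{\theta}\Big(\mathcal E+\frac{\theta(w+r_j)}{1-\theta}\Big).\qquad∎$$

*Proof of Theorem 9.* Corollary 3 gives $\mathbb E[A]\le\mathbb E[A^{\rm P}]$. Theorem 8, applied to the Poisson background, gives $\mathbb E[A^{\rm P}]\le\mathbb E[A^+]$.

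For (8), take $\theta=\sqrt\eta$. Lemmas 11 and 12 yield $\mathcal E\le\theta^2(w+r)/(1-\theta)+\theta\mathcal E$. Solving for $\mathcal E$ and substituting into Lemma 12 gives

$$\mathcal E\le\frac{\eta(w+r)}{(1-\theta)^2},\qquad d_0\le\frac{\nu_0(w+r)}{(1-\theta)^2}.$$

Now use $\varepsilon\le\mathcal E+d_0$.

For (9), take $\theta=\sqrt{\eta_{\rm bg}}$ and bound the term $j=0$ in (12) by $\nu_0h_0$. This yields

$$(1-\theta)\mathcal E\le\frac{\theta^2(w+r)}{1-\theta}+\nu_0h_0 .$$

Now use $\varepsilon\le\mathcal E+h_0\le\mathcal E+h_0/(1-\theta)$. ∎

## VI. A Two-Moment Formula for Heavy Loads

Theorem 9 is silent when $\eta_{\rm bg}\ge1$. At very high loads the queue responds to the long-run variability of the streams, so the relevant parameter is the asymptotic variance of the input,

$$\sigma^2:=\sum_j\lambda_j\big(\mathrm{Var}[H_j]+\rho_j^2\,\mathrm{Var}[G_j]\big).$$

**Theorem 13.** Let all $G_j$ be NBUE and all $\mathbb E[H_j^2]$ be finite. With $L=\log\frac1{1-\rho}$, $\bar h=\max_jh_j$ and $\|h\|^2=\sum_jh_j^2$,

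$$\left|\,\mathbb E[A]-\frac{\mathbb E[G_0^2]}{2\mathbb E[G_0]}-\frac{\sigma^2}{2(1-\rho)}\right|\le h_0+2\|h\|\sqrt L+\bar hL .$$

*Proof.* By the second part of (12), $0\le\mathbb E[A]-\mathbb E[\widetilde G_0]-\mathbb E[V]\le h_0$. It remains to estimate $\mathbb E[V]$.

Let $R_j(t)$ be the time from $t$ to the next packet of stream $j$, and put

$$K(t)=\sum_j\rho_jR_j(t),\qquad U(t)=V(t)-K(t).$$

Between arrivals, $U$ has derivative $\mathbf 1\{V(t)=0\}-(1-\rho)$. At an arrival of stream $j$, it jumps by a copy of $H_j-\rho_jG_j$. This jump has mean zero and is independent of the value before the jump, which is integrable. Applying (2) to $U^2$ gives

$$0=-2(1-\rho)\,\mathbb E[V-K]-2\,\mathbb E[K\mathbf 1\{V=0\}]+\sigma^2 .$$

Since $\mathbb P(V=0)=1-\rho$, this reads

$$\mathbb E[V]=\frac{\sigma^2}{2(1-\rho)}-\kappa,\qquad\kappa:=\mathbb E[K\mid V=0]-\mathbb E[K].$$

The variables $\xi_j=\rho_jR_j(0)$ are independent. By the HNBUE property, $\mathbb E[\xi_j^k]\le k!\,h_j^k$. For $|\theta|<1/\bar h$, the inequality $\log y\le y-1$ therefore gives

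$$\log\mathbb E[e^{\theta\xi_j}]\le\theta\,\mathbb E[\xi_j]+\frac{\theta^2h_j^2}{1-|\theta|\bar h}.$$

By Jensen's inequality, applied conditionally on $V=0$,

$$\theta\kappa\le\log\frac{\mathbb E[e^{\theta(K-\mathbb E[K])}]}{1-\rho}\le L+\frac{\theta^2\|h\|^2}{1-|\theta|\bar h}.$$

Taking $\theta=\pm(\bar h+\|h\|/\sqrt L)^{-1}$ yields $|\kappa|\le2\|h\|\sqrt L+\bar hL$. ∎

## VII. Identical sensors

In this section we apply the bounds to $n=N+1$ identical sensors. Their service times have a fixed distribution with mean $1$ and coefficient of variation $s_H<\infty$. Their inter-generation times are $n/\rho$ times a fixed NBUE variable with mean $1$ and coefficient of variation $s_G$. The load $\rho$ may depend on $n$.

We first show that the constant in (8) cannot be improved.

**Corollary 14.** Let $s_G=s_H=0$ and $n(1-\rho)^2\to\infty$. Then both sides of (8) are asymptotically equivalent to

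$$\frac{\rho}{2n(1-\rho)^3}.\tag{13}$$

If in addition $\rho\to1$, then so is $\mathbb E[A^{\rm P}]-\mathbb E[A]$.

*Proof.* Here $\eta\to0$, and $(\eta+\nu_0)(w+r)$ equals (13). It remains to bound $\varepsilon$ from below.

Let $m_k$ be the mean workload due to $k\le n$ of the streams, whose common period is $g=n/\rho$. The net input over a full period is negative, so the supremum in (1) may be restricted to $\tau<g$. A packet therefore waits only for the other $k-1$ streams, and (4) becomes $m_k=(k/g)(m_{k-1}+\tfrac12)$ with $m_0=0$. This recovers the classical mean for the $N{*}\mathrm D/\mathrm D/1$ queue, and gives

$$\varepsilon=w-m_{n-1}=\frac12\sum_{k\ge1}\rho^k\Big(1-\prod_{l=1}^k\big(1-\tfrac ln\big)^+\Big).$$

With $y_k=k(k+1)/(2n)$, the bracket is at least $1-e^{-y_k}\ge y_k-y_k^2/2$. Moreover,

$$\sum_k\rho^ky_k=\frac{\rho}{n(1-\rho)^3},\qquad\sum_k\rho^ky_k^2=\frac{\rho(1+4\rho+\rho^2)}{n^2(1-\rho)^5}.$$

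Hence $\varepsilon$ is at least (13) times $1-3/(n(1-\rho)^2)$, which proves the first claim.

For the second, let $w_{-0}$ be the mean workload of the Poisson background alone. Applying (11) to the Poisson model gives

$$\mathbb E[A^+]-\mathbb E[A^{\rm P}]\le w-w_{-0}=\frac{\rho_0(w+r)}{1-\rho+\rho_0}\le\nu_0(w+r).$$

The last expression is $1-\rho$ times (13). ∎

We next consider loads at which the Poisson model fails.

**Corollary 15.**

(i) If $s_G+s_H>0$, then, as $n\to\infty$ and uniformly in $\rho\in(0,1)$,

$$\mathbb E[A]=\left(\frac{n(1+s_G^2)}{2\rho}+\frac{\rho(s_G^2+s_H^2)}{2(1-\rho)}\right)\left(1+O\Big(\sqrt{\tfrac{\log n}{n}}\Big)\right).$$

(ii) For any $s_G$ and $s_H$, if $n\to\infty$ and $n(1-\rho)\to\gamma\in(0,\infty)$, then

$$\frac{\mathbb E[A^{\rm P}]}{\mathbb E[A]}\to1+\frac{1-s_G^2}{\gamma(1+s_G^2)+s_G^2+s_H^2}.\tag{14}$$

*Proof.* In Theorem 13 we have $\sigma^2=\rho(s_G^2+s_H^2)$, and the error is at most $1+2\sqrt{nL}+L$.

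If $L\le2\log n$, the error is $O(\sqrt{n\log n})$, while the main term is at least $n/2$. If $L>2\log n$, the error is $O(e^{L/2})$, while the main term is at least $(s_G^2+s_H^2)e^L/4$. Their ratio is then $O(1/n)$. This proves (i).

In (ii) the error is $o(n)$. The same holds for the Poisson background, for which $\sigma^2\to1+s_H^2$. Dividing the two main terms gives (14). ∎

The regime of (ii) is the one that the Poisson model itself leads to. In the present setting, the generation rate recommended in [1] is

$$\lambda^\star=\frac{(1-\rho_{\rm bg})\sqrt{1+s_G^2}}{\sqrt{1+s_H^2}+\sqrt{1+s_G^2}},$$

where $\rho_{\rm bg}$ is the background load. If every sensor uses this rate in response to the others, then $\rho_{\rm bg}=(n-1)\lambda^\star$, and solving gives

$$n(1-\rho)=\rho\,\sqrt{\frac{1+s_H^2}{1+s_G^2}} .$$

Thus (14) applies, and its limit exceeds $1$ whenever $s_G<1$. For periodic sensors with fixed-size packets we have $\gamma=1$. The Poisson model then predicts a mean AoI asymptotic to $n$, whereas the true value is asymptotic to $n/2$.

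## VIII. Discussion and concluding remarks

For independent HNBUE background streams, the Poisson model is safe for every non-decreasing convex AoI penalty, however few streams there are (Corollary 3). When all streams are NBUE, a closed-form bound covers all non-decreasing penalties (Theorem 8). With service times of finite variance, that bound is accurate when $\sum_j\rho_j^2$ is small compared with $(1-\rho)^2$ (Theorem 9). A large number of streams does not suffice by itself, and near saturation Theorem 13 is the better guide.

Two questions remain. Theorem 2(ii) shows that the convex order is necessary for ordering the delay, but the AoI is a smoother quantity, and a weaker condition might suffice for it. Our proof is also specific to a single queue. After a further hop, the AoI depends on the workloads found by several tagged packets, and the argument for (5) no longer applies.

## Appendix: Proof of Theorem 2(ii)

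Fix $T>0$ and $p\in(0,1)$. Let $H_0=T$, and let $G_0$ equal $T$ with probability $p$ and $2T$ otherwise, so that $\rho_0=1/(2-p)<1$. Let $H_1=h$ be constant, with $h\le h^*$ and $h^*$ small enough for stability.

Look backwards from a typical tagged packet. Let $\mathcal N(\tau)$ count the background packets with ages in $(0,\tau]$, and let $Y(\tau)$ be the tagged work in this window minus $\tau$. The waiting time $W_0(h)$ satisfies

$$\frac{W_0(h)}{h}=\sup_{\tau\ge0}\Big\{\mathcal N(\tau)+\frac{Y(\tau)}{h}\Big\}.$$

Let $J$ be the number of consecutive gaps of length $T$ immediately preceding the packet. It is independent of $\mathcal N$, and $\mathbb P(J=k)=(1-p)p^k$. We have $Y\le0$, $Y(JT)=0$, and

$$Y(\tau)\le-\min\{\tau-JT,\,T\},\qquad\tau\ge JT.$$

The expression under the supremum is at most $W_0(h^*)/h^*+(1/h-1/h^*)Y(\tau)$. For any $\delta>0$, the values $\tau\ge JT+\delta$ therefore become irrelevant as $h\downarrow0$. Hence $W_0(h)/h$ decreases to $\mathcal N(JT)$.

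The variable $W_0(h^*)$ is integrable. Indeed, splitting the capacity between the two streams bounds it by the sum of the workloads of two stable GI/D/1 queues. By dominated convergence,

$$\frac1h\,\mathbb E[(D-T-h)^+]\to\sum_{k\ge1}(1-p)p^k\,a(kT),$$

where

$$a(t):=\mathbb E[(\mathcal N(t)-1)^+]=\lambda_1t-1+\lambda_1\mathbb E[(G_1-t)^+].$$

The same holds in the primed system. Since $D\le_{\rm icx}D'$ for every small $h$, the two limits are ordered. Divide by $p$ and let $p\downarrow0$, using $0\le a(t),a'(t)\le\lambda_1t$. This gives $a(T)\le a'(T)$, that is,

$$\mathbb E[(G_1-T)^+]\le\mathbb E[(G_1'-T)^+].$$

As $T>0$ is arbitrary and the means agree, $G_1\le_{\rm cx}G_1'$. ∎
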